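# Harvesting Energy from Unknown Forces via Randomized Regenerative Braking

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much of the energy available to an ideal regenerative brake can be harvested without knowing the future excitation. The force and the brake act on the same mass. The force is fixed in advance and takes arbitrary constant values on $N$ equal sampling intervals. A causal braking law is compared with the best schedule chosen with full knowledge of that force. On a fixed horizon, for every passive supporting structure satisfying a Lipschitz condition, the smallest worst-case loss factor of a deterministic law is of order $\sqrt N$. For randomized laws, evaluated by expected energy, it is $(2+o(1))\ln\ln N$. This factor is attained by an explicit law that needs no model of the structure. For the damped linear oscillator, the maximum harvestable energy is shown to be comparable to the square variation of the unbraked response. The optimal randomized loss factor is then of order $\ln\ln N$ uniformly in the horizon, provided the sampling interval is at most the inverse natural frequency. The constants in these last two results depend only on the damping ratio.

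## I. Introduction

Vibration harvesters and wave energy converters are often designed for a harmonic excitation, although the forces they encounter are irregular and only partly predictable [1], [2]. Semi-active devices can improve their output by timing the removal of energy. The best timing depends on the future force, so it is important to know how much of this improvement a causal controller can retain.

Existing timing methods include latching [3], optimal modulation of damping [4], [5], impulsive parametric damping [6], and synchronous charge extraction [7]. Kant [8] obtained the exact gain from one regenerative braking event under harmonic forcing. The best such event over an infinite horizon is a complete stop at a zero crossing of the force. Repeated braking, more general forcing, and uncertain nonlinear multi-degree-of-freedom structures were left open there. For an arbitrary known force, Haji Hosseinloo and Turitsyn [9] derived limits under displacement or damping constraints, with a harvesting force that may inject energy. For random forces, white-noise power limits are known [10], [11], and causal control with one-directional power flow has been studied for a given disturbance model [12]. These results do not give a braking guarantee that holds for every waveform.

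This paper establishes such guarantees and shows that they are optimal. Performance is measured by the competitive ratio, a standard criterion for online algorithms [13] that has also been used in linear-quadratic control [14]. For forces held constant on $N$ equal parts of a fixed horizon, and for passive Lipschitz structures, the optimal deterministic ratio is of order $\sqrt N$. Thus no deterministic feedback improves the worst case of uniform light braking by more than a constant factor. Randomization lowers the optimal ratio to $(2+o(1))\ln\ln N$. For the linear oscillator, the available energy and the randomized ratio are also determined, up to constants, on arbitrarily long horizons.

The main step is a causal rule that partitions any sequence so as to capture a near-optimal share of its square variation. It combines Page's cumulative-sum statistic [15], a mixture over scales in the spirit of Robbins [16], and a resampling device similar to that of [17]. The statistics run on a clock chosen so that they always define a probability distribution, and this clock turns out to measure the harvested energy. An auxiliary threshold law is adapted from the pathwise Doob inequality [18]. The lower bound uses a theorem of Lewko and Lewko [19] on random walks, which builds on Taylor's work on Brownian motion [20].

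Section II states the problem. Section III relates braking to square variation and constructs the rule. Section IV proves the main theorems, Section V discusses their consequences, and Section VI concludes.

## II. Problem Formulation

A mass $m$ with velocity $v=\dot x$ starts at rest and obeys

$$m\dot v+R[v](t)=F(t),\qquad 0\le t\le T. \tag{1}$$

The force $F$ is integrable and vanishes after $T$. The causal operator $R$ gives the reaction of the supporting structure. We assume that $R[0]=0$ and that, for all piecewise continuous $v$ and $\tilde v$,

$$|R[v](t)-R[\tilde v](t)|\le m\kappa\sup_{s\le t}|v(s)-\tilde v(s)|,\qquad \int_0^T R[v]\,v\,dt\ge0. \tag{2}$$

These Lipschitz and passivity conditions allow internal masses and nonlinear springs and dampers with globally Lipschitz forces, started at a minimum of the potential energy. They hold with $m\kappa=c+kT$ for the oscillator of [8],

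$$m\ddot x+c\dot x+kx=F(t),\qquad x(0)=\dot x(0)=0,\qquad c,k>0. \tag{3}$$

A *schedule* $\sigma$ is a finite list of braking events

$$x(t_i^+)=x(t_i^-),\qquad v(t_i^+)=\alpha_i v(t_i^-),\qquad 0\le\alpha_i\le1.$$

Simultaneous events are applied in order. An event with $\alpha_i=0$ is a *stop*. The harvested energy and its maximum are

$$W=W(F,\sigma)\triangleq\int_0^T Fv\,dt,\qquad W^\star(F)\triangleq\sup_\sigma W(F,\sigma).$$

For (3), the energy balance shows that $W$ is exactly the energy collected by the brake and the damper over $[0,\infty)$, as in [8].

Let $h=T/N$, and let $\mathcal F_N$ be the set of forces that are constant on each interval $[ih,(i+1)h)$, with no bound on amplitude. A *causal law* selects the events up to time $t$ measurably from the force and velocity observed up to $t$ and from a random seed. It therefore knows the current force sample but no later one. The force does not depend on the seed. A law that ignores the seed is *deterministic*. The competitive ratio of a law is

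$$\sup_{F\in\mathcal F_N\setminus\{0\}}\frac{W^\star(F)}{\mathbb E\,W(F,\sigma)}.$$

**Problem Statement:** Determine the infimum $\rho_{\rm rnd}(N)$ of this ratio over all causal laws and its infimum $\rho_{\rm det}(N)$ over deterministic laws. Construct laws that attain them asymptotically.

## III. Braking and Square Variation

For a function or finite sequence $f$, let $\Delta_I f$ be its increment over an interval $I$, and let $\operatorname{osc}f=\sup f-\inf f$. The square variation of $f$ is

$$V(f)^2\triangleq\sup_\pi\sum_{I\in\pi}(\Delta_I f)^2,$$

where $\pi$ ranges over finite families of nonoverlapping intervals. We write $V(f;J)$ for the restriction to $J$.

The functional $V$ is a seminorm, and it lies between the oscillation and the total variation. For a sequence, $V(f)\le2\|f\|_2$. For a continuous piecewise linear function, convexity shows that the supremum can be restricted to intervals whose endpoints are nodes.

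### A. Response of a Free Mass

Let $f$ be absolutely continuous. Let $u$ be the velocity of a free unit mass driven by $\dot f$ and braked according to $\sigma$. Twice the work done on it is

$$Q_\sigma(f)\triangleq2\int_0^T u\dot f\,dt=\sum_i(1-\alpha_i^2)\,u(t_i^-)^2+u(T^+)^2. \tag{4}$$

**Lemma 1.** *Form a random partition $\pi$ of $[0,T]$ by cutting at each $t_i$ independently with probability $1-\alpha_i$. Then*

$$Q_\sigma(f)=\mathbb E\sum_{I\in\pi}(\Delta_I f)^2,\qquad |u(t)|\le\operatorname{osc}_{[0,t]}f.$$

*In particular, $\sqrt{Q_\sigma}$ is a seminorm and $\sup_\sigma Q_\sigma(f)=V(f)^2$.*

*Proof:* Between events,

$$u(t)=\int_0^t\dot f(s)\prod_{s<t_i<t}\alpha_i\;ds.$$

The product is the probability that $(s,t)$ contains no cut. Hence $u(t)=\mathbb E[f(t)-f(t')]$, where $t'$ is the left endpoint of the interval of $\pi$ containing $t$. This gives the bound on $u$. Multiplying by $2\dot f(t)$ and integrating gives the identity. ∎

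### B. Effect of the Supporting Structure

In this subsection, units are chosen so that $m=T=1$, and $C$ denotes constants depending only on $\kappa$. Define

$$p(t)\triangleq\int_0^tF\,ds,\qquad q(t)\triangleq p(t)-\int_0^tR[v]\,ds,\qquad r\triangleq\operatorname{osc}p,\qquad q_i\triangleq q(ih).$$

**Lemma 2.** *Every schedule satisfies $2W\ge Q_\sigma(q)$. Moreover:*

*(a) If $F$ vanishes after $t_0\le1$, then*

$$\big|\sqrt{2W}-\sqrt{Q_\sigma(p)}\big|\le C\sqrt{t_0}\,r,\qquad \big|\sqrt{2W^\star}-V(p)\big|\le C\sqrt{t_0}\,r.$$

*(b) If the stops of $\sigma$ divide $[0,1]$ into intervals of length at most $\delta$, then $\sqrt{Q_\sigma(p)}\le\sqrt{Q_\sigma(q)}+C\sqrt\delta\,r$.*

*(c) If $F\in\mathcal F_N$ and $N\ge2\kappa$, then $r\le C\max_i|q_i|$ and $V(p)\le CV((q_i))$.*

*Proof:* The velocity $v$ is that of a free mass driven by $\dot q$. Thus $2W=Q_\sigma(q)+2\int R[v]v\,dt$, and passivity gives the first claim.

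Put $U=\sup|v|$ and $g=p-q$, so that $|\dot g|\le\kappa U$. Lemma 1 gives

$$|v(t)|\le r+\kappa\int_0^t\sup_{s'\le s}|v(s')|\,ds,$$

and Gronwall's inequality yields $U\le e^\kappa r$.

For (a), use the energy identity on $[0,t_0]$. On that interval, $\sqrt{Q_\sigma(g)}\le\kappa Ut_0$ and $|\int R[v]v\,dt|\le\kappa U^2t_0$. The seminorm property gives the first estimate. Taking suprema over $\sigma$ gives the second.

For (b), Lemma 1 gives $Q_\sigma(g)\le\kappa^2U^2\,\mathbb E\sum_I|I|^2\le\kappa^2U^2\delta$.

For (c), $q$ differs from the linear interpolant of $(q_i)$ by at most $\kappa Uh/2$. Hence $U\le\operatorname{osc}q\le2\max|q_i|+\kappa hU$, so $U\le4\max|q_i|$. Since $p$ is piecewise linear,

$$r\le2\max|q_i|+\kappa U,\qquad V(p)\le V((q_i))+\kappa U.$$

Finally, $\max|q_i|\le V((q_i))$ because $q_0=0$. ∎

### C. A Causal Rule for Selecting Stops

Lemmas 1 and 2 reduce harvesting to the choice of a partition. Fix $0<\gamma\le1/2$ and $0<\varepsilon\le1/2$, and define

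$$L\triangleq\ln(1+1/\varepsilon),\qquad \chi\triangleq\frac{\varepsilon L}{\gamma}\big(9+2\ln(3NL)\big),\qquad \beta\triangleq\frac{2L}{(1-\gamma^2)(1-\chi)}. \tag{5}$$

**Lemma 3.** *Suppose $\chi<1$. There is a randomized rule that reads any real sequence $X_0,\dots,X_n$ with $n\le N$ and decides whether to cut at $i$ using only $X_0,\dots,X_{i+1}$. Its partition $\pi$ satisfies*

$$V(X)^2\le\beta\;\mathbb E\sum_{I\in\pi}(\Delta_IX)^2.$$

*Proof:* Put $\xi_i=X_i-X_{i-1}$ and $D=\sum_i|\xi_i|$. The rule skips zero increments, so assume that all $\xi_i\ne0$.

*Step 1: The clock.* Let $\Lambda=\{\pm e^{\gamma j}:j\in\mathbb Z\}$. For $\lambda\in\Lambda$, set $S_0(\lambda)=0$ and

$$S_i(\lambda)=\max\Big\{0,\;S_{i-1}(\lambda)+\lambda\xi_i-\tfrac12\lambda^2a_i\Big\}, \tag{6}$$

where $a_i>0$ is determined by

$$\varepsilon\sum_{\lambda\in\Lambda}\big(e^{S_i(\lambda)}-1\big)=1. \tag{7}$$

To see that $a_i$ exists, note that $S_i(\lambda)\le\max\{0,|\lambda|D-\lambda^2a_i/2\}$. The sum in (7) is therefore finite and continuous for $a_i>0$, and it tends to zero as $a_i\to\infty$. It tends to infinity as $a_i\to0$, and it is strictly decreasing where positive. So (7) has a unique solution, which depends only on $X_0,\dots,X_i$. Write $A=\sum_ia_i$.

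*Step 2: The clock bounds the square variation.* By (7), $S_i(\lambda)\le L$. Let $a(I)$ be the sum of $a_i$ over the steps of an interval $I$. Iterating (6) gives

$$\lambda\Delta_IX-\tfrac12\lambda^2a(I)\le L.$$

If $\Delta_IX\neq0$, choose $\lambda=\vartheta\,\Delta_IX/a(I)\in\Lambda$ with $e^{-\gamma}\le\vartheta\le1$. Since $2\vartheta-\vartheta^2\ge1-\gamma^2$, we obtain $(1-\gamma^2)(\Delta_IX)^2\le2La(I)$. Summing over a partition gives

$$V(X)^2\le\frac{2LA}{1-\gamma^2},\qquad D^2\le NV(X)^2\le3NLA. \tag{8}$$

*Step 3: The rule.* Give $\Lambda\times[0,\infty)$ the measure $\mu$ with density $\varepsilon e^s\,ds$ on each half-line. By (7), the set

$$\Omega_i=\{(\lambda,s):0\le s<S_i(\lambda)\}$$

has measure one for $i\ge1$, while $\Omega_0$ is empty.

The rule maintains a random label $(\lambda,s)$. At the start of step $i$, it keeps the label if the label lies in $\Omega_i$. Otherwise, and at $i=1$, it draws a new label from $\mu$ conditioned on $\Omega_i\setminus\Omega_{i-1}$. By induction, a new draw has probability $\mu(\Omega_i\setminus\Omega_{i-1})$, and the label during step $i$ has distribution $\mu|_{\Omega_i}$.

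The rule simulates a free unit mass driven by the slope of the linear interpolant of $X$. This mass is stopped whenever a new label is drawn. At the end of step $i$, it is braked from its current velocity $u_i^-$ to

$$u_i=\frac{S_i(\lambda)-s}{\lambda}.$$

We check that this event is admissible. If the label was kept, then $u_i^-=u_{i-1}+\xi_i$. If it is new, then $u_i^-=\xi_i$ and $s\ge S_{i-1}(\lambda)$. In both cases $S_i(\lambda)>0$, so (6) gives

$$\lambda u_i^-\ge\lambda u_i+\tfrac12\lambda^2a_i,\qquad \lambda u_i>0. \tag{9}$$

Thus $u_i/u_i^-\in(0,1)$.

Finally, each simulated event with ratio $\alpha$ produces a cut with probability $1-\alpha$, using an independent coin. The events at index $i$ depend only on $X_0,\dots,X_{i+1}$ and the seed, as required.

*Step 4: The clock is harvested.* By (9), $(u_i^-)^2-u_i^2\ge a_i(S_i(\lambda)-s)$. Also, $\int_0^S(S-s)e^sds=e^S-1-S$. Lemma 1, (4), and (7) therefore give

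$$\mathbb E\sum_{I\in\pi}(\Delta_IX)^2\ge A-\varepsilon\sum_{\lambda}Z(\lambda),\qquad Z(\lambda)\triangleq\sum_ia_iS_i(\lambda). \tag{10}$$

We claim that

$$Z(\lambda)\le\min\{|\lambda|DA,\;LA,\;2LD/|\lambda|\}.$$

The first two bounds follow from $S_i\le\min\{|\lambda|D,L\}$. For the third, sum (6) over each maximal run of indices with $S_i(\lambda)>0$. Each run is preceded by the value zero, so $\frac12\lambda^2\sum_{i:S_i>0}a_i\le|\lambda|D$. Now use $S_i\le L$.

Apply the first bound for $|\lambda|\le1/D$, the third for $|\lambda|\ge3NL/D$, and the second in between. Since $3NL/D\ge D/A$ by (8), and $1-e^{-\gamma}\ge3\gamma/4$,

$$\sum_\lambda Z(\lambda)\le\frac{8A}{3\gamma}+\frac{16LA}{3\gamma}+2LA\Big(1+\frac{\ln(3NL)}\gamma\Big)\le\frac{\chi A}{\varepsilon}.$$

The expectation in (10) is thus at least $(1-\chi)A$. Combining this with (8) proves the lemma. ∎

For large $N$, write $\ell=\ln\ln N$ and take $\gamma=1/\ell$ and $\varepsilon=1/(\ell^3\ln N)$. Then $L=\ell+O(\ln\ell)$ and $\chi=O(1/\ell)$, so the constant in Lemma 3 is

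$$\beta_N=2\ell+O(\ln\ell). \tag{11}$$

## IV. Optimal Causal Harvesting

The lower bounds use the following special case of [19, Theorem 1]. If $B_0=0,B_1,B_2,\dots$ is a simple symmetric random walk, then

$$\frac{V(B_0,\dots,B_n)^2}{2n\ln\ln n}\to1\quad\text{almost surely}. \tag{12}$$

By Fatou's lemma, the expectation of the numerator is at least $(2-o(1))\,n\ln\ln n$.

### A. Fixed-Horizon Competitive Ratio

**Theorem 1.** *Fix $m$, $T$, and a structure satisfying (2). As $N\to\infty$,*

$$\rho_{\rm rnd}(N)=(2+o(1))\ln\ln N.$$

*The upper bound is attained by a law that does not depend on $m$, $\kappa$, or $R$. Furthermore, there is a constant $C$, depending only on $\kappa T$, such that for all large $N$,*

$$C^{-1}\sqrt N\le\rho_{\rm det}(N)\le C\sqrt N.$$

*Proof:* Choose units with $m=T=1$.

*Part 1: Randomized upper bound.* We combine two laws, whose harvested energies are denoted by $W_1$ and $W_2$.

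The first law divides the horizon, at sampling instants, into $\nu=\lceil\sqrt\ell\,\rceil$ windows of length at most $2/\nu$. It stops the mass at the end of each window. Within a window, it applies Lemma 3 to the samples of $p$ and stops the mass at every cut. This is causal because $p((i+1)h)=p(ih)+hF(ih)$.

At most $\nu$ intervals of any partition cross a window boundary, so $V(p)^2\le\sum_JV(p;J)^2+\nu r^2$, where $J$ runs over the windows. Lemmas 2(a), 2(b), and 3 now give

$$\sqrt{W^\star}\le\sqrt{\beta_N\,\mathbb EW_1}+C\big(\sqrt{\beta_N/\nu}+\sqrt\nu\big)r\le\sqrt{\beta_N\,\mathbb EW_1}+C\ell^{1/4}r. \tag{13}$$

The second law keeps a threshold $\theta$, initially zero. At each instant $h,2h,\dots,1$ at which $|v|>\theta$, it raises the threshold to $\theta'=(\theta+|v|)/2$ and brakes to speed $\theta'$. The impulse removed has magnitude $\theta'-\theta$, and $v^2$ decreases by at least $\theta'^2-\theta^2$.

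If $\theta_f$ is the final threshold, it follows that $|q_i|\le2\theta_f$ and $2W_2\ge Q_\sigma(q)\ge\theta_f^2$. Lemma 2(c) then gives $r^2\le CW_2$.

At time zero, select the second law with probability $\eta=\ell^{-1/4}$, and the first otherwise. By (13) and the Cauchy–Schwarz inequality,

$$W^\star\le\Big(\frac{\beta_N}{1-\eta}+\frac{C\sqrt\ell}{\eta}\Big)\big((1-\eta)\mathbb EW_1+\eta W_2\big).$$

By (11), the first factor is $2\ell+O(\ell^{3/4})$.

*Part 2: Randomized lower bound.* We construct a random force on which every causal law performs poorly on average. Independent force samples do not give the sharp constant, because the law can exploit its knowledge of the current sample. We suppress this advantage by smoothing a random walk over many separated time scales.

Fix an integer $K\ge2$. Put $M=K^4$, $d_j=K^{2j}$ for $1\le j\le M$, and $n=\lfloor N^{1/4}\rfloor$. Measure time $s$ in sampling intervals, and let $B(s)=B_{\lfloor s\rfloor}$, with $B(s)=0$ for $s<0$. Define

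$$X^j(s)=\frac1{d_j}\int_{s-d_j}^sB(s')\,ds',\qquad X=\frac1M\sum_{j=1}^MX^j,\qquad p(sh)=X(\min\{s,n\}).$$

The slope $g_j(s)=(B(s)-B(s-d_j))/d_j$ of $X^j$ is constant on sampling intervals and depends only on the walk up to $s$. Thus $F=\dot p\in\mathcal F_N$. Also, $\mathbb Eg_j^2\le1/d_j$ and $\mathbb Eg_j^4\le3/d_j^2$.

Take any causal law, and let $\pi$ be the partition of $[0,n]$ obtained from its schedule by Lemma 1. Steps $i<i'$ of the walk contribute to the same increment exactly when $[i,i')$ contains no cut. This event and step $i$ are jointly independent of step $i'$. The cross terms therefore have mean zero, and

$$\mathbb E\sum_{I\in\pi}(\Delta_IB)^2=n. \tag{14}$$

For each $j$, we split $\mathbb E\sum_I(\Delta_IX^j)^2$ into three parts. The first two are estimated using $(\Delta_IX^j)^2\le|I|\int_Ig_j^2$.

- **Intervals with $|I|\le d_j/K$.** These contribute at most $n/K$.

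- **Intervals with $d_j/K<|I|\le Kd_j$.** Let their total length be $G_j$. By Cauchy–Schwarz, they contribute at most $K\sqrt{3n\,\mathbb EG_j}$. These length ranges are disjoint for different $j$, so $\sum_jG_j\le n$. The average contribution over $j$ is therefore at most $\sqrt3\,n/K$.

- **Intervals with $|I|>Kd_j$.** Put $Y^j=B-X^j$. On an interval of length $d_j$, Doob's inequality gives $\mathbb E\sup|Y^j|^4\le Cd_j^2$. On a block of length $Kd_j$, it follows that $\mathbb E\sup|Y^j|^2\le C\sqrt K\,d_j$. For large $n$, at most $2n/(Kd_j)$ blocks cover $[0,n]$. Each contains at most one left endpoint and one right endpoint of these intervals. Hence $\mathbb E\sum(\Delta_IY^j)^2\le Cn/\sqrt K$. By (14) and the triangle inequality, their contribution is at most $(1+CK^{-1/4})n$.

Averaging over $j$ and using convexity gives $\mathbb EQ_\sigma(p)\le(1+CK^{-1/4})n$, with $C$ independent of $K$. Doob's inequality also gives $\mathbb Er^2\le Cn$. The force vanishes after $t_0=nh\to0$, so Lemma 2(a) yields

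$$2\,\mathbb EW\le\big(1+CK^{-1/4}+o(1)\big)n.$$

On the other hand, $|B-X|\le d_M$, so $V(p)\ge V(B_0,\dots,B_n)-2d_M\sqrt{n+1}$. By (12) and Lemma 2(a),

$$2\,\mathbb EW^\star\ge(2-o(1))\,n\ln\ln n.$$

The competitive ratio of the law is at least $\mathbb EW^\star/\mathbb EW$, and the estimates are uniform over laws. Since $\ln\ln n\sim\ln\ln N$, letting $N\to\infty$ and then $K\to\infty$ proves the lower bound.

*Part 3: Deterministic upper bound.* Apply the ratio $\alpha=1-N^{-1/2}$ at each instant $h,2h,\dots,1$, and put $w_i=v(ih^-)$. Then

$$Q_\sigma(q)\ge N^{-1/2}\|w\|_2^2,\qquad q_i=w_i+N^{-1/2}\sum_{j<i}w_j.$$

The second relation gives $V((q_i))\le3\|w\|_2$. By Lemma 2, $W^\star\le CV(p)^2\le C\sqrt N\,W$.

*Part 4: Deterministic lower bound.* Choose an even $n\ge N/C$ with $t_0=n/N$ so small that $\kappa t_0\le1/8$ and Lemma 2(a) gives $W^\star\ge V(p)^2/8$.

Build the force in pairs of sampling intervals until $t_0$, and set it to zero afterwards. If $v\le2$ just before a pair, use impulses $(+1,+1)$, called a *push*. Otherwise use $(-1,+1)$, called a *dip*. Since the law is deterministic, this defines a fixed element of $\mathcal F_N$. The first pair is a push. Let $b\ge1$ be the number of pushes.

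Braking only moves $v$ toward zero. Consequently, if $v(s)\le a$ with $a\ge0$, then for $t\geq s$,

$$v(t)\le a+\max_{s\le s'\le t}\big(q(t)-q(s')\big), \tag{15}$$

and the symmetric lower bound also holds. The path $p$ never falls by more than $1$, and it rises by at most $2$ from the start of the latest push. Thus $U=\sup_{[0,t_0]}|v|$ satisfies $U\le4+U/8$. It follows that $U\le5$ and $\int_0^{t_0}|R[v]|\,dt\le5/8$. The work during any pair is at most $10$.

If $v\le0$ at some time during a dip, then (15) shows that the dip ends with $v\le13/8$. It is then either the last pair or followed by a push. There are at most $b$ such dips.

During any other dip, $v$ stays positive. Compare two instants symmetric about its midpoint. The values of $p$ agree, so the later velocity exceeds the earlier one by at most $\int_{\rm dip}|R[v]|\,dt$. The force is negative at the earlier instant and positive at the later one. Hence the work during this dip is at most $\int_{\rm dip}|R[v]|\,dt$.

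Altogether, $W\le20b+1\le21b$. The finest and coarsest sample partitions give $V(p)^2\ge\max\{n,4b^2\}\ge2b\sqrt n$. Therefore $W^\star/W\ge\sqrt n/84$. ∎

**Remark 1.** Parts 1 and 3 bound $W$ from below only through $Q_\sigma(q)/2$. This is the energy recovered by the brake itself, including a final stop at $T$. Both guarantees therefore remain valid if all energy delivered to the supporting structure is lost.

### B. Arbitrary-Horizon Energy and Competitive Ratio

Over a long horizon, the spring can store energy and is no longer a small perturbation. We treat this case for the oscillator (3), with $\omega_n=\sqrt{k/m}$ and $\zeta=c/(2\sqrt{mk})$. Let $x_p$ and $v_p=\dot x_p$ be its unbraked response on $[0,\infty)$, and define

$$\mathcal V(F)\triangleq kV(x_p)^2+mV(v_p)^2,\qquad W_{\rm pas}\triangleq c\int_0^\infty v_p^2\,dt.$$

In the derivations below, $m=k=1$ and constants depend only on $c=2\zeta$. As in [8], let $z=x-x_p$ be the transient caused by braking. Put $P=v_p+cx_p$, so that $\dot P=F-x_p$. Between events,

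$$\dot z=v-v_p,\qquad \dot v=\dot P-z-cv,\qquad \ddot z+c\dot z+z=0. \tag{16}$$

Set $\delta=1/(4c+2)$. If $\delta\le|I|\le2$ and the interior of $I$ contains no event, then

$$\sup_I\,(z^2+\dot z^2)\le C\int_I\dot z^2\,dt. \tag{17}$$

Indeed, the solutions of the last equation in (16) form a two-dimensional space in which $\dot z\equiv0$ implies $z\equiv0$. For any schedule we also have

$$\int_0^\infty(v^2+v_p^2+\dot z^2)\,dt\le C(W+W_{\rm pas}). \tag{18}$$

Fix $\tau\in[1,2]$, let $n=\lceil T/\tau\rceil$, and define windows $J_j=[j\tau,(j+1)\tau]$ and $J_j'=J_j\cap[0,T]$. We use two types of schedule.

- A *fast schedule* chooses a parity and a partition of each $J_j'$, $j<n$, of that parity. It stops the mass at all partition points, including the endpoints.

- A *slow schedule* chooses indices $0=j_0<\dots<j_s=n$ and leaves the windows $J_{j_i}$ free. In every other window with $j<n$, it latches the mass by stops spaced at most $\eta$ apart, including at the endpoints.

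Since $\sqrt{x^2+v^2}\le\|F\|_1$, the total distance traveled in latched windows is at most

$$\eta\int_0^{n\tau}|F-x-cv|\,dt\le C\eta(1+T)\|F\|_1.$$

We choose $\eta$ so that this distance is at most $\sqrt{W_{\rm pas}}$. This is possible for each nonzero $F$. A single choice works throughout $\mathcal F_N$, because $\sqrt{W_{\rm pas}}$ is a norm on that finite-dimensional space.

**Lemma 4.** *Let $y_j=x_p(j\tau)$ for $0\le j\le n$. Then*

$$\mathcal V\le C\Big(W_{\rm pas}+V(y)^2+\sum_{j<n}V(P;J_j')^2\Big). \tag{19}$$

*Every fast schedule satisfies $\sum_I(\Delta_IP)^2\le C(W+W_{\rm pas})$, where the sum runs over its partition intervals. Every slow schedule satisfies $\sum_i(y_{j_{i+1}}-y_{j_i})^2\le C(W+W_{\rm pas})$.*

*Proof:* After $T$, the unbraked state decays exponentially from an energy at most $W_{\rm pas}$. Its square variation there is at most $CW_{\rm pas}$.

Split any increment at the first and last window boundaries that it contains. This bounds the square variation on $[0,n\tau]$ by three times the sum of the square variations within the windows and along the boundary values. For each window $J$,

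$$V(x_p;J)\le\int_J|v_p|,\qquad V(v_p;J)\le V(P;J)+c\int_J|v_p|,\qquad \sup_J|v_p|\le V(v_p;J)+\int_J|v_p|.$$

The last estimate controls the boundary values of $v_p$ through $V(\cdot)\le2\|\cdot\|_2$. This proves (19).

For a fast schedule, (16) gives

$$\Delta_IP=v(t^-)+\int_I(z+cv)\,dt,$$

where $t$ is the right endpoint of $I$. The squares of the first terms sum to at most $2W$. On a braked window $J_j$, we have $\sup|z|\le|z(j\tau)|+\int_{J_j}|\dot z|$. Here $z(0)=0$, and for $j\ge1$ the value $z(j\tau)$ is controlled by (17) on the preceding free window. Squaring, summing, and using (18) proves the claim.

For a slow schedule, $x_p=x-z$ gives

$$|y_{j_{i+1}}-y_{j_i}|\le|z(j_i\tau)|+|z(j_{i+1}\tau)|+\int_{J_{j_i}}|v|\,dt+e_i,$$

where the latched distances $e_i$ satisfy $\sum_ie_i\le\sqrt{W_{\rm pas}}$. Apply (17) on the free windows, and then (18). ∎

**Theorem 2.** *For each $\zeta>0$ there are constants $C$ and $N_0$, depending only on $\zeta$, such that the oscillator (3) has the following properties.*

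*(a) For every $T$ and every integrable force supported in $[0,T]$,*

$$C^{-1}\mathcal V(F)\le W^\star(F)\le C\,\mathcal V(F).$$

*(b) For every $N\ge N_0$ and every $T$ with $\omega_nT/N\le1$,*

$$C^{-1}\ln\ln N\le\rho_{\rm rnd}(N)\le C\ln\ln N.$$

*Proof:* *Part 1: Lower bound in (a).* Take suprema over the fast schedules of both parities and over the slow schedules in Lemma 4. Since $W_{\rm pas}\le W^\star$, (19) gives $\mathcal V\le CW^\star$.

*Part 2: Upper bound in (a).* The trajectory of (3), and hence $W$, is affine in each $\alpha_i$ separately. It therefore suffices to consider schedules consisting of stops. The balance of $(z^2+v^2)/2$ under (16) gives

$$W=\int_0^\infty\big(v\dot P-z\dot x_p\big)\,dt. \tag{20}$$

Divide $[0,\infty)$ at the stops. Call a resulting interval a *short cell* if its length is less than $\delta$. Subdivide all others into *long cells* with lengths in $[\delta,2\delta]$. For a cell $I$, let $w_I$ be the energy harvested in it, including any stop at its right endpoint. Taking suprema over the interior of $I$, put

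$$\bar v_I=\sup|v|,\qquad \bar z_I=\sup|z|,\qquad b_I=\bar v_I+|I|\bar z_I,\qquad o_I=\operatorname{osc}_IP+\operatorname{osc}_Ix_p.$$

We claim that

$$b_I\le C(\sqrt{w_I}+o_I). \tag{21}$$

On a long cell, $\sup|v_p|\le\delta^{-1}\operatorname{osc}x_p+\operatorname{osc}v_p\le Co_I$, so (21) follows from (17).

A short cell starts at zero velocity and ends with speed at most $\sqrt{2w_I}$. Using (16) and $|I|\bar z_I\le|\int_Iz|+|I|\operatorname{osc}_Iz$, we get

$$\bar v_I\le o_I+|I|\bar z_I+c\delta\bar v_I,\qquad |I|\bar z_I\le\sqrt{2w_I}+2o_I+(c+1)\delta\bar v_I.$$

Since $(2c+1)\delta=1/2$, these inequalities imply (21). Therefore $\sum_Ib_I^2\le C(W+\mathcal V)$.

To estimate the first term of (20), let $\tilde P$ be $P$ minus its value at the left endpoint of a cell $I$. Integrate by parts and discard $-\int_I\tilde P\dot P\le0$. This gives

$$\int_Iv\dot P\,dt\le o_I\big(\bar v_I+|I|\bar z_I+c|I|\bar v_I\big)\le Co_Ib_I. \tag{22}$$

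For the second term, group consecutive cells into blocks $G$ with $1\le\sum_{I\subset G}|I|^2\le2$. This is possible because every cell has length at most one and there are infinitely many long cells. Put $b_G^2=\sum_{I\subset G}b_I^2$ and $o_G=\operatorname{osc}_Gx_p$. Then

$$\int_G|v|\,dt\le\sqrt2\,b_G,\qquad \min_{I\subset G}\bar z_I\le b_G,\qquad \operatorname{osc}_Gz\le o_G+\sqrt2\,b_G.$$

The function $z$ is continuous across stops. The same integration by parts, now with $x_p$, gives

$$-\int_Gz\dot x_p\,dt\le o_G\Big(\sup_G|z|+\int_G|v|\,dt\Big)\le Co_G(b_G+o_G). \tag{23}$$

Both $\sum o_I^2$ and $\sum o_G^2$ are at most $C\mathcal V$. Summing (22) and (23) yields $W\le C\sqrt{\mathcal V(W+\mathcal V)}$, and hence $W\le C\mathcal V$.

*Part 3: Upper bound in (b).* Since $h\le1$, we can choose $\tau\in[1,2]$ to be a multiple of $h$. With equal probabilities, use no braking, an even fast schedule, an odd fast schedule, or a slow schedule. The partitions are chosen as follows.

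For a fast schedule, apply Lemma 3 to the samples of $P$ in each $J_j'$ of the chosen parity. The next sample is computable from (3) and the current force. The derivative of $P$ differs from that of its linear interpolant by at most $\int_{J_j}|v_p|$. Hence $V(P;J_j')$ exceeds the value of $V$ on the samples by at most $2\int_{J_j}|v_p|$. The squares of these errors sum to at most $CW_{\rm pas}$.

For the slow schedule, apply Lemma 3 to the delayed sequence $X_0=0$, $X_j=y_{j-1}$ for $1\le j\le n$, and leave $J_j$ free when the rule cuts at $j$. This decision uses only $y_0,\dots,y_j$, so it is causal. Also, $n\le N$ and $V(X-y)\le2\|X-y\|_2\le C\sqrt{W_{\rm pas}}$.

Lemmas 3 and 4 now give

$$\mathcal V\le C\beta_N\big(W_{\rm pas}+\mathbb EW_{\rm even}+\mathbb EW_{\rm odd}+\mathbb EW_{\rm slow}\big).$$

Statement (a) and (11) complete the upper bound.

*Part 4: Lower bound in (b).* Now let $n=\lfloor N^{1/4}\rfloor$. If $h\le N^{-1/2}$, the force in Part 2 of Theorem 1 lasts at most $N^{-1/4}$. That argument applies unchanged, using Lemma 2(a) on $[0,1]$ with $\kappa=c+1$.

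Otherwise $T>\sqrt N$, so $(n+1)\tau\le T$ for large $N$. Let $F=B_j$ on $[j\tau,(j+1)\tau)$ for $0\le j\le n$, and let $F=0$ afterwards. Consider

$$H=\tfrac12\big((x-F)^2+v^2\big).$$

While $F$ is constant, $H$ decreases by exactly the harvested energy. Under a causal law, each random jump of $F$ increases $H$ by $1/2$ in expectation. When the force finally drops to zero, the remaining energy is at most $2H+B_n^2$. Thus $\mathbb EW\le2n$.

The unbraked state $(x_p-F,v_p)$ receives unit jumps spaced $\tau\ge1$ apart and otherwise follows a stable linear system. Hence $|x_p(j\tau)-B_j|\le C$, and $V(x_p)\ge V(B_0,\dots,B_n)-C\sqrt n$. By (12) and statement (a), $\mathbb EW^\star\ge C^{-1}n\ln\ln n$. ∎

**Remark 2.** The leading constant $2$ is established only for a fixed horizon. Theorem 2 determines the order uniformly in the horizon, and its law uses the oscillator parameters.

## V. Consequences of the Analysis

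### A. Comparison of Braking Laws

A natural way to repeat the optimal event of [8] is to stop at every sign change of the force. Consider the force that alternates pushes and dips over the $n$ steps used in Part 4 of Theorem 1. Under this rule the speed stays bounded, so $W\le Cn$. However, $p$ drifts by at least $n/2$, so $W^\star\ge n^2/C$. The fixed-horizon comparison is therefore as follows.

| Braking law | Competitive ratio on $\mathcal F_N$ |
|---|---|
| Stop at every sign change of the force | at least of order $N$ |
| Ratio $1-N^{-1/2}$ at every sample | of order $\sqrt N$ |
| Best deterministic causal law | of order $\sqrt N$ |
| Best randomized causal law | $(2+o(1))\ln\ln N$ |

The lower-order terms are substantial at practical values of $N$, but the separation is already visible. For a free mass, $R=0$, the rule of Lemma 3 is itself a braking law with ratio at most $\beta$. Taking $\gamma=1/4$ and $\varepsilon=2\times10^{-5}$ in (5) gives $\beta<25$ for all $N\le10^9$.

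For the same system and even $N$, Part 4 of Theorem 1 applies with $n=N$, $U\le4$, $W\le16b$, and $W^\star=V(p)^2/2$. Every deterministic law thus has ratio at least $\sqrt N/16$. This exceeds $62$ at $N=10^6$ and $1900$ at $N=10^9$.

### B. Periodic Forces of Unknown Waveform

The randomized upper bound also applies to smooth forces observed with a short delay. Fix the oscillator (3), choose units with $m=T=1$, and let $F$ be one period of a trigonometric polynomial of degree at most $d$.

Put $N=d^3$. Let $\tilde F\in\mathcal F_N$ equal zero on the first sampling interval and, on each later one, the mean of $F$ over the preceding interval. Bernstein's inequality, applied to $p(t)-tp(1)$, gives $\|F\|_\infty\le Cdr$ and $\|\dot F\|_\infty\le Cd^2r$. Hence $\|F-\tilde F\|_1\le Cr/d$.

For each schedule, $\sqrt W$ is a seminorm in the force and is bounded by its $L^1$ norm. Also, $r\le C\sqrt{W^\star}$, because $p=v_p+cx_p+k\int x_p$ and the stored energy never exceeds $W_{\rm pas}$. Replacing $F$ by $\tilde F$ therefore changes $\sqrt W$ by at most $C\sqrt{W^\star}/d$ for every schedule.

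Run the law of Theorem 1 on a simulated oscillator driven by $\tilde F$, and apply its braking events to the actual oscillator. The resulting law uses only past force measurements, and its ratio on these forces is at most $(2+o(1))\ln\ln d$.

## VI. Conclusion

The energy available to a regenerative brake is governed by a square variation, and a causal law can secure a doubly logarithmic share of it in expectation. For forces with $N$ held samples on a fixed horizon, and for passive Lipschitz structures, the optimal loss factor is $(2+o(1))\ln\ln N$. Randomization is necessary for this guarantee, since deterministic laws lose a factor of order $\sqrt N$. For the damped linear oscillator with $\omega_nh\le1$, the order $\ln\ln N$ persists on arbitrarily long horizons.

The analysis assumes exact measurements and an ideal brake with no limit on force or switching rate, and no simulations or experiments are reported. Open questions include the sharp constant on growing horizons, the effect of a cost per braking event, and structures in which the force and the brake act on different masses.
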